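# Optimal Tracking of Fixed Points of Slowly Varying Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be nonexpansive operators on an infinite-dimensional Hilbert space, each with a fixed point in the unit ball, whose time differences of order $j\le p$ are uniformly bounded by $h^j$. We determine, up to constant factors, the smallest asymptotic residual that a deterministic algorithm can guarantee with a fixed number $K\ge2$ of evaluations per time step. For general sequences it is $h^{1/2}$, whatever the value of $p$. For a fixed operator with moving data, $T_n=T+b_n$, it is $h^{2p/(3p+1)}$. The gain comes from a bisection form of Halpern's iteration. Along a $C^2$ curve $b$ with bounded solutions, this method solves all the equations $x=Tx+b(t)$ to residual $\varepsilon$ with $O(\varepsilon^{-3/2})$ evaluations in total, which is optimal among deterministic algorithms.

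## 1. Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear. Given operators $U$ on $H_1$ and $T$ on $H_2$, the split common fixed point problem of Censor and Segal [1] asks for a point with

$$x^*\in \operatorname{Fix}(U),\qquad Ax^*\in \operatorname{Fix}(T). \tag{1.1}$$

Zhang [2] replaced $U$ and $T$ by sequences of nonexpansive operators. She reduced the resulting problem to a common fixed point problem and solved it by a viscosity iteration that uses only the $n$th operators at time $n$. The sequences must vary slowly, in the sense of condition (R):

$$\sup_{x\in D}\|T_{n+1}x-T_nx\|\to0\quad\text{for every bounded set } D. \tag{1.2}$$

Condition (R) is used there to show that the residual of the current operator at the current iterate tends to zero. A second condition, (Z), then identifies the limit. No rate is obtained, and a common solution must exist.

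If the operators keep moving, there is usually no common solution, and the aim is to keep $\|x_n-T_nx_n\|$ small. Bernstein and Dall'Anese [3] studied tracking for contractions. Simonetto [4] and Dall'Anese et al. [5] bounded the mean squared residual of the running Krasnosel'skii–Mann iteration in terms of the displacement of the fixed points. For nonexpansive operators, however, that displacement is not controlled by (1.2). Madden et al. [6] gave upper and lower tracking bounds for strongly convex minimization and treated smooth convex functions by regularization. Under strong convexity, smoothness in time is also known to improve accuracy through prediction [7, 8].

These works lead to two questions. How small can the residual be kept when the operators are only nonexpansive? Does smoothness in time still help?

Let $0<h\le1$ and $p\in\{1,2,\dots,\infty\}$, and let $\Delta$ be the forward difference in $n$. We denote by $\mathcal G_p(h)$ the class of sequences of nonexpansive operators $T_n:H\to H$ such that each $T_n$ has a fixed point in the closed unit ball and

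$$\|\Delta^jT_nx\|\le h^j\qquad\text{for all } x\in H,\ n\ge0 \text{ and integers } 1\le j\le p. \tag{1.3}$$

This uniform, quantitative form of (R) holds when a family with $p$ time derivatives bounded by $1$ is sampled with step $h$. The subclass $\mathcal D_p(h)$ consists of the sequences with *moving data*:

$$T_nx=Tx+b_n. \tag{1.4}$$

It covers maximal monotone inclusions with a moving right-hand side; see Remark 3.9.

Fix an integer $K\ge2$. At each time $n$, a *tracking algorithm* evaluates $T_n$ at up to $K$ successively chosen points and then outputs $x_n$. Its choices are arbitrary deterministic functions of $p$, $h$ and all earlier answers. For a class $\mathcal C$, put

$$e(\mathcal C)=\inf_{\text{algorithms}}\ \sup_{\{T_n\}\in\mathcal C}\ \limsup_{n\to\infty}\|x_n-T_nx_n\|. \tag{1.5}$$

We prove that, when $\dim H=\infty$,

$$e(\mathcal G_p(h))\asymp h^{1/2},\qquad e(\mathcal D_p(h))\asymp h^{\theta_p},\qquad \theta_p=\frac{2p}{3p+1},\quad\theta_\infty=\frac23, \tag{1.6}$$

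with constants depending only on $p$ and $K$. The upper bounds hold in every dimension. Thus smoothness in time does not improve the worst-case order for general sequences, whereas for moving data every additional derivative does.

The second rate rests on a result about solution paths. One equation with a solution of norm at most $1$ costs $\Theta(\varepsilon^{-1})$ evaluations in the worst case [9–12]. Solving $x=Tx+b(t)$ separately on a grid of mesh $\varepsilon$ therefore costs $O(\varepsilon^{-2})$. For $C^2$ curves with bounded solutions, we show that the deterministic, dimension-free cost of the whole path is $\Theta(\varepsilon^{-3/2})$. The closest results known to us [13, 14] approximate certain convex regularization paths in objective value by $O(\varepsilon^{-1/2})$ pieces. They count pieces rather than operator evaluations, and they do not concern fixed point residuals.

## 2. Preliminaries

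For a nonexpansive operator $T:H\to H$, write $F=I-T$ and $D(x,y)=\langle Fx-Fy,x-y\rangle$. Nonexpansiveness is equivalent to

$$\|Fx-Fy\|^2\le 2D(x,y). \tag{2.1}$$

For $x_\lambda=(1-\lambda)x+\lambda y$ with $0\le\lambda\le1$, we also have the classical estimate

$$\begin{aligned}\|Fx_\lambda-(1-\lambda)Fx-\lambda Fy\|^2&=(1-\lambda)\|Tx_\lambda-Tx\|^2+\lambda\|Tx_\lambda-Ty\|^2-\lambda(1-\lambda)\|Tx-Ty\|^2\\&\le\lambda(1-\lambda)\big(\|x-y\|^2-\|Tx-Ty\|^2\big)\le \tfrac12D(x,y).\end{aligned}\tag{2.2}$$

Replacing $T_n$ by $x\mapsto\lambda^{-1}T_n(\lambda x)$, with $\lambda>0$, divides fixed points, residuals and the uniform bounds on differences by $\lambda$. We call this *rescaling*. The letters $c$ and $C$ denote positive constants depending at most on $p$ and $K$.

The first lemma is the known potential inequality for Halpern's iteration [9]. We include its proof because we apply it to operators that may have no fixed point.

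**Lemma 2.1** (see [10–12]). *Let $S:H\to H$ be nonexpansive, and define*

$$z_0=a,\qquad z_{k+1}=\frac{1}{k+2}\,a+\frac{k+1}{k+2}\,Sz_k. \tag{2.3}$$

*Then $g_k=z_k-Sz_k$ satisfies $k\|g_k\|^2+2\langle g_k,z_k-a\rangle\le0$ for all $k\geq 0$.*

*Proof.* We may take $a=0$. For $d=z_{k+1}-z_k$ we have

$$(k+1)d=-z_{k+1}-(k+1)g_k,\qquad (k+2)d=-z_k-(k+1)g_k.$$

Multiply $\|g_{k+1}-g_k\|^2\le2\langle g_{k+1}-g_k,d\rangle$ by $(k+1)(k+2)$ and substitute these identities. This gives

$$(k+2)\big[(k+1)\|g_{k+1}\|^2+2\langle g_{k+1},z_{k+1}\rangle\big]\le(k+1)\big[k\|g_k\|^2+2\langle g_k,z_k\rangle\big].$$

The right side vanishes for $k=0$, and the claim follows by induction. ∎

**Lemma 2.2.** *In Lemma 2.1, suppose that $\|y-a\|\le R$ and $\|y-Sy\|\le\eta$ for some $y\in H$ and $\eta>0$. Then, for $k\ge1$,*

$$\|z_k-y\|\le R+k\eta/2,\qquad \|g_k\|\le\eta+2R/k.$$

*Proof.* The first bound follows by induction from $(k+2)\|z_{k+1}-y\|\le R+(k+1)(\|z_k-y\|+\eta)$. Since $I-S$ is monotone, $\langle g_k,y-z_k\rangle\le\eta(R+k\eta/2)$. Lemma 2.1 now gives

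$$k\|g_k\|^2\le2R\|g_k\|+2R\eta+k\eta^2.$$

Subtract $k\eta^2$ and divide by $k(\|g_k\|+\eta)$. ∎

The next lemma balances regularization against drift, an idea used for gradient descent in [6]. Its proof is valid in any normed space.

**Lemma 2.3.** *Let $\{T_n\}\in\mathcal G_1(h)$, $\alpha=\sqrt h$ and $x_{n+1}=(1-\alpha)T_nx_n$. Then $\limsup_n\|x_n-T_nx_n\|\le4\sqrt h$.*

*Proof.* Put $u_n=\|x_{n+1}-x_n\|$. Since $u_{n+1}\le(1-\alpha)(u_n+h)$, we have $\limsup u_n\le h/\alpha$. Let $y_n=T_ny_n$ with $\|y_n\|\le1$. From $\|x_{n+1}-y_n\|\le(1-\alpha)\|x_n-y_n\|+\alpha$ we get $\alpha\|x_n-y_n\|\le u_n+\alpha$. Hence

$$\|x_n-T_nx_n\|\le u_n+\alpha\|T_nx_n\|\le2u_n+2\alpha.\qquad∎$$

**Lemma 2.4.** *Let $a_i$ be points of a Hilbert space with mutual distances at least $2r>0$, and let $e_i$ be orthonormal vectors. Then*

$$\Gamma z=\sum_i\max\{0,\,1-\|z-a_i\|/r\}\,e_i$$

*is $(1/r)$-Lipschitz, with $\|\Gamma z\|\le1$ and $\Gamma a_i=e_i$.*

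*Proof.* At most one term is nonzero at each point. If different terms $i$ and $j$ are nonzero at $z$ and $z'$, then

$$r\|\Gamma z-\Gamma z'\|\le2r-\|z-a_i\|-\|z'-a_j\|\le\|z-z'\|.$$

The other cases are immediate. ∎

## 3. Main Results

We begin with the bisection method. It joins two points by a path on which $F$ is almost affine, at a cost proportional to $D$. No fixed point is assumed.

**Lemma 3.1.** *Let $T:H\to H$ be nonexpansive, let $\eta>0$, and suppose that $x_0,x_1,Fx_0,Fx_1$ are known. With at most $18D(x_0,x_1)/\eta^2$ evaluations of $T$, one can compute a polygonal path $x:[0,1]\to H$ from $x_0$ to $x_1$ such that*

$$\|Fx(t)-(1-t)Fx_0-tFx_1\|\le4\eta,\qquad0\le t\le1. \tag{3.1}$$

*Proof.* Put $\eta_j=(3/4)^j\eta$. Starting with $[0,1]$, treat a dyadic interval of length $2^{-j}$, whose endpoints carry the points $x$ and $y$, as follows.

- If $D(x,y)\le\eta_j^2$, join $x$ to $y$ linearly.
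- Otherwise, perform $k=\lceil D(x,y)/(2\eta_j^2)\rceil$ steps of (2.3) with
$$a=\tfrac12(x+y),\qquad S=T+\tfrac12(Fx+Fy).$$
Assign $z=z_k$ to the midpoint, evaluate $Fz$, and treat both halves.

*Step 1. A subdivision at least halves $D$.* Put $g=z-Sz=Fz-\frac12(Fx+Fy)$. Expanding the inner products and using Lemma 2.1, we obtain

$$0\le D(x,z)+D(z,y)=\tfrac12D(x,y)+2\langle g,z-a\rangle\le\tfrac12D(x,y)-k\|g\|^2. \tag{3.2}$$

Consequently $\|g\|\le\eta_j$. Moreover, the values of $D$ on the treated intervals of length $2^{-j}$ sum to at most $2^{-j}D(x_0,x_1)$.

*Step 2. The cost.* A subdivision uses $k+1\le2D(x,y)/\eta_j^2$ evaluations. The total is at most

$$\frac{2D(x_0,x_1)}{\eta^2}\sum_{j\ge0}\Big(\frac89\Big)^j=\frac{18D(x_0,x_1)}{\eta^2}.$$

In particular, the procedure terminates.

*Step 3. The error.* The error vector in (3.1) at a new midpoint is the average of the endpoint error vectors plus $g$. At the endpoints of a treated interval of length $2^{-j}$, its norm is therefore at most $\sum_{i<j}\eta_i=4(\eta-\eta_j)$. If that interval is not subdivided, linear interpolation adds at most $\eta_j$, by (2.2). ∎

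**Lemma 3.2.** *Let $T:H\to H$ be nonexpansive, $0<\eta\le R$ and $M\ge1$. Suppose that $b_0,\dots,b_M$ satisfy*

$$\|\Delta b_i\|\le M\eta,\qquad\|\Delta^2b_i\|\le\eta,$$

*and that each equation $Fx=b_i$ has a solution of norm at most $R$. Let $\bar b:[0,M]\to H$ be their piecewise linear interpolant. Given vectors $\hat b_i$ with $\|\hat b_i-b_i\|\le\eta$, one can compute a polygonal path with $\|Fx(t)-\bar b(t)\|\le8\eta$ on $[0,M]$, using at most $1032MR/\eta$ evaluations of $T$.*

*Proof.* Let $x_i$ result from $\lceil R/\eta\rceil$ steps of (2.3) with $a=0$ and $S=T+\hat b_i$. Computing all $x_i$ and $Fx_i$ costs at most $6MR/\eta$ evaluations. Lemma 2.2 gives $\|x_i\|\le3R$ and $\|Fx_i-b_i\|\le4\eta$. Summation by parts yields

$$\sum_{i=0}^{M-1}\langle\Delta b_i,\Delta x_i\rangle=\langle\Delta b_{M-1},x_M\rangle-\langle\Delta b_0,x_0\rangle-\sum_{i=1}^{M-1}\langle\Delta^2b_{i-1},x_i\rangle\le9M\eta R.$$

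Hence

$$\sum_{i=0}^{M-1}D(x_i,x_{i+1})\le9M\eta R+M(8\eta)(6R)=57M\eta R.$$

Apply Lemma 3.1 to each consecutive pair. This costs at most $1026MR/\eta$ evaluations and adds at most $4\eta$ to the error. ∎

For the lower bounds we construct a linear operator while the algorithm runs, following the resisting-oracle method of Nemirovsky [15]. The additional difficulty here is that one query may combine information about many right-hand sides.

Let $0<\alpha\le1/16$ and $\rho=\sqrt{1-\alpha}$. Then

$$\rho^{1+1/\alpha}\ge\exp\Big(-\frac{1+\alpha}{2(1-\alpha)}\Big)\ge\frac12. \tag{3.3}$$

Suppose that $\dim H=\infty$. For a separable real Hilbert space $Z$, to be specified, write

$$H=Z\oplus Y,\qquad Y=E\oplus E'\oplus Y'.$$

Here $E,E',Y'$ are infinite-dimensional, and $J:E\to E'$ is a linear isometry. Define

$$We=\rho e+\sqrt\alpha\,Je,\qquad e\in E.$$

Call a point *presented* if the algorithm queries or outputs it. Suppose that $(z,y)$ is presented and that $y$ lies outside the current space $V_{k-1}=E+\operatorname{span}\{q_1,\dots,q_{k-1}\}$. Let $q_k$ be its normalized component orthogonal to $V_{k-1}$. Choose a unit vector $w_k\in Y'$ orthogonal to $q_1,\dots,q_k,w_1,\dots,w_{k-1}$, and set $Wq_k=w_k$.

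Thus $Wy$ is defined whenever an answer is needed, and $W$ is isometric on $\bigcup_kV_k$. After the run, extend $W$ by continuity, and by zero on the orthogonal complement. The resulting operator has norm $1$ and agrees with every answer given.

**Lemma 3.3.** *Let $e_1,\dots,e_M\in E$ be orthonormal, and suppose that each $Je_i$ is orthogonal to $q_1,\dots,q_{k_0}$. Then*

$$\frac1M\sum_{i=1}^M\operatorname{dist}\big(e_i,(I-\rho W)V_{k_0+Q}\big)^2\ge\rho^{2+2Q/M}. \tag{3.4}$$

*Proof.* Put $k_1=k_0+Q$. For $v\in E_0=\operatorname{span}\{e_1,\dots,e_M\}$, define the following linear functions of $v$:

$$f_0=Jv,\qquad t_k=\langle f_{k-1},q_k\rangle,\qquad f_k=f_{k-1}-t_kq_k+\rho^{-1}t_kw_k,$$

$$u=\rho v+\sqrt\alpha\Big(Jv+\rho^{-1}\sum_{k\le k_1}t_kw_k\Big).$$

For $e\in E$ we have $(I-\rho W)e=\alpha e-\rho\sqrt\alpha Je$, which is orthogonal to $u$. For $k\le k_1$, the orthogonality relations give $\langle u,q_k\rangle=\sqrt\alpha\,t_k=\langle u,\rho w_k\rangle$. Hence $u\perp(I-\rho W)V_{k_1}$.

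Since $w_k$ is orthogonal to $f_{k-1}$ and $q_k$,

$$\|f_k\|^2=\|f_{k-1}\|^2+\alpha\rho^{-2}t_k^2,\qquad\text{and so}\qquad\|u\|^2=\|f_{k_1}\|^2. \tag{3.5}$$

Let $\Lambda_k$ be the positive definite operator on $E_0$ with $\langle\Lambda_kv,v\rangle=\|f_k\|^2$. Then $\Lambda_{k_0}=I$, because $t_k=0$ for $k\le k_0$. Each update in (3.5) has rank at most one, and $t_k^2\le\langle\Lambda_{k-1}v,v\rangle$. Therefore

$$\det\Lambda_k\le(1+\alpha\rho^{-2})\det\Lambda_{k-1}=\rho^{-2}\det\Lambda_{k-1}.$$

Thus $\Lambda=\Lambda_{k_1}$ has determinant at most $\rho^{-2Q}$. The $i$th squared distance in (3.4) is at least

$$\sup_{v\ne0}\frac{\langle u,e_i\rangle^2}{\|u\|^2}=\rho^2\sup_{v\ne0}\frac{\langle v,e_i\rangle^2}{\langle\Lambda v,v\rangle}=\rho^2\langle\Lambda^{-1}e_i,e_i\rangle.$$

Finally, $M^{-1}\operatorname{tr}\Lambda^{-1}\ge(\det\Lambda)^{-1/M}$ by the arithmetic–geometric mean inequality. ∎

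**Lemma 3.4.** *Suppose that $S_n:Z\to Z$ and $G:Z\to E$ satisfy*

$$\|S_nz-S_nz'\|^2+\alpha\|Gz-Gz'\|^2\le\|z-z'\|^2,\qquad\|S_nz\|\le4, \tag{3.6}$$

*and that $S_n$ has a fixed point $z_n$ with $\|Gz_n\|\le1$. Define*

$$T_n(z,y)=(S_nz,\ \rho Wy+\alpha Gz). \tag{3.7}$$

*Then the following hold.*

*(i) Each $T_n$ is nonexpansive and has a fixed point of norm at most $5$.*

*(ii) Let $e_i,k_0,Q$ be as in Lemma 3.3, with $Q\le M/\alpha$, and suppose that $Gz_{n_i}=e_i$ for $1\le i\le M$. Then any points $x^1,\dots,x^M\in Z\oplus V_{k_0+Q}$ satisfy*

$$\max_i\|x^i-T_{n_i}x^i\|>\alpha/200.$$

*Proof.* Since $\rho^2+\alpha=1$, the Cauchy–Schwarz inequality gives

$$\|\rho W(y-y')+\alpha(Gz-Gz')\|^2\le\|y-y'\|^2+\alpha\|Gz-Gz'\|^2.$$

With (3.6), this proves nonexpansiveness. The point $\big(z_n,\alpha(I-\rho W)^{-1}Gz_n\big)$ is fixed, and its components have norms at most $4$ and $\alpha/(1-\rho)\le2$. This proves (i).

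Suppose that $x^i=(z,y)$ has residual $r\le\alpha/200$. Then $\|z-z_{n_i}\|\le r+8\le9$, so (3.6) gives

$$\alpha\|Gz-e_i\|^2\le\|z-z_{n_i}\|^2-\|S_{n_i}z-z_{n_i}\|^2\le18r.$$

Hence $\|Gz-e_i\|\le0.3$, and

$$\|(I-\rho W)(y/\alpha)-e_i\|\le r/\alpha+0.3<1/2.$$

By (3.3) and (3.4), this cannot hold for all $i$. ∎

We can now determine the cost of a solution path. In this theorem the curve $b$ is known in advance, and only evaluations of $T$ are counted.

**Theorem 3.5.** *Let $T:H\to H$ be nonexpansive, and let $b:[0,1]\to H$ be a $C^2$ curve with $\|b'\|\le\ell$ and $\|b''\|\le\ell$. Suppose that each equation $x=Tx+b(t)$ has a solution of norm at most $R$.*

*(i) If $0<\varepsilon\le\min\{\ell,R\}$, then $C(R/\varepsilon)\sqrt{\ell/\varepsilon}$ evaluations suffice to compute a polygonal path with*

$$\sup_{0\le t\le1}\|x(t)-Tx(t)-b(t)\|\le\varepsilon. \tag{3.8}$$

*(ii) If $\dim H=\infty$ and $20000\,\varepsilon\le\ell\le R$, then every deterministic algorithm that returns a map $x(\cdot)$ satisfying (3.8) needs at least $c(R/\varepsilon)\sqrt{\ell/\varepsilon}$ evaluations in the worst case, even for linear $b$.*

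*Here $c$ and $C$ are absolute constants.*

*Proof.* For (i), apply Lemma 3.2 with $\eta=\varepsilon/9$, $M=\lceil\sqrt{\ell/\eta}\rceil$ and $\hat b_i=b_i=b(i/M)$. Its hypotheses hold because $\ell/M\le M\eta$ and $\ell/M^2\le\eta$. Linear interpolation of $b$ adds an error of at most $\ell/(8M^2)\le\eta$.

For (ii), rescale so that $R=5$. Put

$$\alpha=200\varepsilon,\qquad\kappa=\ell/5,\qquad M=\big\lfloor\sqrt{\kappa/(4\alpha)}\big\rfloor.$$

Then $\alpha\le1/16$, $\kappa\le1$ and $M\ge1$. Let $Z=\mathbb R$, let $P_0$ be the projection onto $[-1,1]$, and set $S_tz=(1-\kappa)P_0z+\kappa t$ for $t\in[0,1]$. Its fixed point is $t$.

Let $G$ be the map of Lemma 2.4 with centers $i/M$, $1\le i\le M$, radius $1/(2M)$ and orthonormal $e_i\in E$. Condition (3.6) holds because $(1-\kappa)^2+4\alpha M^2\le1$. The operators (3.7) have the form $T+b(t)$ with $b(t)=(\kappa t,0)$.

Suppose that the algorithm makes at most $M/\alpha-M$ evaluations. Regard its outputs $x(i/M)$ as $M$ further presented points. Lemma 3.4, with $k_0=0$, shows that one of them violates (3.8). Since $M/\alpha-M\ge c\,\varepsilon^{-1}\sqrt{\ell/\varepsilon}$, (ii) follows. ∎

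**Theorem 3.6.** *Let $\dim H=\infty$, $K\ge2$, $p\in\{1,2,\dots,\infty\}$ and $0<h\le1$. Then*

$$c\,h^{\theta_p}\le e(\mathcal D_p(h))\le C\,h^{\theta_p}.$$

*The upper bound holds in every Hilbert space.*

*Proof.* Write $\theta=\theta_p$. We divide the proof into five steps.

*Step 1. Parameters for the upper bound.* Lemma 2.3 covers $p=1$, so let $p\ge2$. The output $x_n=0$ has residual at most $2$, so it suffices to consider small $h$. Put

$$\eta=205h^\theta,\qquad L=\lceil1032/\eta\rceil,\qquad M=\lceil Lh/\eta\rceil,\qquad N=ML.$$

Since $\theta>1/2$, we may assume $\eta^2\le h$. Then $\eta\le1$, $L\le1033/\eta$ and $M\le2Lh/\eta$, so

$$2Nh\le\frac{4(Lh)^2}{\eta}\le\frac{4\cdot1033^2h^2}{\eta^3}\le\frac12h^{2-3\theta}\le\frac12. \tag{3.9}$$

Take $r=p$ if $p<\infty$, and $r=1+\lceil\log_2(1/\eta)\rceil$ otherwise. For finite $p$ we have $p(2-3\theta)=\theta$. In both cases (3.9) therefore gives

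$$(2Nh)^r\le\eta,\qquad(Lh)^2\le\eta. \tag{3.10}$$

*Step 2. The tracking algorithm.* We may normalize (1.4) so that $T0=0$. At every time, one evaluation gives $b_n=T_n0$, and a second gives a value $Tx=T_nx-b_n$.

Let $n_0\ge r$ be a multiple of $N$. As in extrapolation-based prediction [8], let $\hat b$ be the polynomial of degree less than $r$ that agrees with $b$ at times $n_0-r+1,\dots,n_0$. The sequence $b-\hat b$ vanishes at these times, and its $r$th differences are bounded by $h^r$. Summing $r$ times, we get

$$\|b_{n_0+j}-\hat b_{n_0+j}\|\le(jh)^r\le\eta,\qquad0\le j\le2N.$$

Consider the data at the times $n_0+N+iL$, $0\le i\le M$. Their first differences in $i$ are at most $Lh\le M\eta$, and their second differences are at most $(Lh)^2\le\eta$. Lemma 3.2 thus applies with $R=1$ and costs at most $1032M/\eta\le N$ evaluations.

Carry out this computation during the times $n_0<n\le n_0+N$. During the next $N$ times, read the outputs from the resulting path while computing the following one. Between consecutive knots, $b_n$ differs from its linear interpolant by at most $(Lh)^2/8\le\eta$. Hence $\|x_n-T_nx_n\|\le9\eta$ for all large $n$.

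*Step 3. A hard sequence for finite $p$.* In the remaining steps, put

$$\alpha=c\,h^\theta,\qquad L=\Big\lfloor\frac1{3(K+1)\alpha}\Big\rfloor, \tag{3.11}$$

where $c$ is sufficiently small. For $p<\infty$, define

$$M=\lceil\alpha^{(1-p)/(2p)}\rceil,\qquad\kappa=8\alpha M^2,\qquad N=ML,\qquad\delta=\kappa/N.$$

We have $8\alpha^{1/p}\le\kappa\le32\alpha^{1/p}$ and $\delta=8\alpha M/L\le C\alpha^{1/\theta}$. A small choice of $c$ thus ensures

$$\alpha\le\kappa^p,\qquad\kappa\le1,\qquad\delta\le h.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1,2)$ and equal to $1$ on $[0,1]$. Put $\psi(t)=t\chi(t)$ and $m_j=j\lceil4/\delta\rceil$ for $j\ge1$.

Let $Z=\mathbb R\oplus\ell_2$, and let $P_0$ and $P_1$ be the projections onto the unit balls of its two factors. In Step 4 we will choose orthonormal families $\{\varphi_j\}\subset\ell_2$ and $\{e_{j,i}:j\ge1,\ 1\le i\le M\}\subset E$. Let $\Gamma_j:\mathbb R\to E$ be the map of Lemma 2.4 with centers $i/M$, radius $1/(2M)$ and vectors $e_{j,i}$. Define

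$$S_n(s,\zeta)=\Big((1-\kappa)P_0s+\sum_j\psi\big(\delta(n-m_j)\big),\ \ (1-2\alpha)P_1\zeta+2\alpha\sum_j\chi\Big(\frac{n-m_j}{N}\Big)\varphi_j\Big),$$

$$G(s,\zeta)=\sum_j\langle P_1\zeta,\varphi_j\rangle\,\Gamma_js.$$

Since $N\le1/\delta$, the terms of $S_n$ with different $j$ have disjoint supports in time. Thus $S_n$ is a contraction with values of norm at most $4$. Orthogonality gives $\|G(s,\zeta)\|\le1$ and

$$\|G(s,\zeta)-G(s',\zeta')\|^2\le\big(2M|s-s'|+\|\zeta-\zeta'\|\big)^2\le8M^2|s-s'|^2+2\|\zeta-\zeta'\|^2.$$

Since $(1-\kappa)^2+\kappa\le1$ and $(1-2\alpha)^2+2\alpha\le1$, condition (3.6) follows.

The operators (3.7) have moving data. For $1\le r\le p$, their $r$th differences are bounded by

$$C\delta^r+C\alpha N^{-r}=C\delta^r(1+\alpha\kappa^{-r})\le2Ch^r.$$

After rescaling by a constant, the sequence belongs to $\mathcal D_p(h)$.

*Step 4. The algorithm fails near every $m_j$.* At the end of time $m_j-N$, let $q_1,\dots,q_{k_0}$ be the vectors constructed so far, and make two choices.

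- Choose a unit vector $\varphi_j$ orthogonal to the earlier $\varphi$'s and to the $\ell_2$ components of all points presented so far.
- Choose orthonormal $e_{j,1},\dots,e_{j,M}$, orthogonal to the earlier $e$'s, such that $Je_{j,i}\perp q_1,\dots,q_{k_0}$.

Both choices impose only finitely many linear conditions. The $j$th terms of $G$ and of the second component of $S_n$ vanish at all earlier queries. Every answer is therefore a value of the final operator $T_n$.

For $1\le i\le M$, the fixed point of $S_{m_j+iL}$ is $(i/M,\varphi_j)$, and $G$ maps it to $e_{j,i}$. During the times $m_j-N<n\le m_j+N$, at most $2(K+1)ML\le M/\alpha$ points are presented. By Lemma 3.4, the residual exceeds $\alpha/200$ at one of the times $m_j+iL$. This holds for every $j$, which proves the lower bound for finite $p$.

*Step 5. The case $p=\infty$.* Use (3.11) with $\theta=2/3$. Let $Z=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space, and let $a(t)\in Z$ be the function $\xi\mapsto e^{\mathrm it\xi}$. If $0<\tau\le1$ and $|t-t'|\ge\tau$, then

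$$\|a(t)-a(t')\|^2=2\Big(1-\frac{\sin(t-t')}{t-t'}\Big)\ge2\Big(1-\frac{\sin\tau}\tau\Big)\ge\frac{\tau^2}4. \tag{3.12}$$

Put $\delta=4\sqrt\alpha/L$. Then $\delta\le C\alpha^{3/2}\le h$ for small $c$. Let $S_n$ be the constant map with value $a(\delta n)$. Its $j$th differences are at most $h^j$ for every $j$.

By (3.12), the points $a(\delta iL)$, $i\ge1$, are at least $2\sqrt\alpha$ apart. Let $G$ be the map of Lemma 2.4 with these centers, radius $\sqrt\alpha$ and a fixed orthonormal sequence $e_i\in E$. Then (3.6) holds, and rescaling by $5$ places the operators (3.7) in $\mathcal D_\infty(h)$.

For any $M\ge1$, at most $(K+1)(2ML+1)\le M/\alpha$ points are presented up to time $2ML$. Apply Lemma 3.4 to $e_{M+1},\dots,e_{2M}$ with $k_0=0$. The residual exceeds $\alpha/200$ at some time $iL$ with $M<i\le2M$. Since $M$ is arbitrary, the lower bound follows. ∎

For general sequences the gain disappears. A very smooth family of nonexpansive operators can have fixed points that oscillate much faster than the operators do.

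**Theorem 3.7.** *Let $\dim H=\infty$, $K\ge2$, $p\in\{1,2,\dots,\infty\}$ and $0<h\le1$. Then*

$$c\sqrt h\le e(\mathcal G_p(h))\le4\sqrt h,$$

*where $c>0$ depends only on $K$.*

*Proof.* The upper bound is Lemma 2.3. For the lower bound it suffices to take $p=\infty$. Define $\alpha$ and $L$ by (3.11) with $\theta=1/2$, and put

$$m=\lfloor1/\alpha\rfloor,\qquad\delta=\frac{2\pi}{mL}.$$

For small $c$ we have $\delta\le C\alpha^2\le h$. Let $Z=L^2([0,m];\mathbb C)$, regarded as a real Hilbert space. Let $P$ be the projection onto its ball of radius $2$, and let $\iota:Z\to E$ be a linear isometry. Define

$$(S_nz)(\xi)=\begin{cases}2m^{-1/2}e^{\mathrm i\delta n\xi},&0\le\xi<1,\\[2pt] \rho\,e^{\mathrm i\delta n}(Pz)(\xi-1),&1\le\xi\le m,\end{cases}\qquad Gz=\iota\big(\tfrac12\rho^{-\lfloor\xi\rfloor}z\big).$$

The map $S_n$ is $\rho$-Lipschitz and has values of norm at most $4$. By (3.3), the linear map $G$ has norm at most $1$. Hence (3.6) holds.

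Applying $\Delta^j$ multiplies $(S_nz)(\xi)$ by $(e^{\mathrm i\delta\min\{\xi,1\}}-1)^j$. Thus $\|\Delta^jS_nz\|\le4h^j$ for all $j$, and rescaling by $5$ places the operators (3.7) in $\mathcal G_\infty(h)$.

The fixed point of $S_n$ is

$$z_n(\xi)=2m^{-1/2}\rho^{\lfloor\xi\rfloor}e^{\mathrm i\delta n\xi}.$$

Therefore $\|Gz_n\|=1$, and the vectors $e_k=Gz_{kL}=\iota(m^{-1/2}e^{2\pi\mathrm ik\xi/m})$, $k\ge1$, are orthonormal. As in Step 5 above, Lemma 3.4 applies to $e_{M+1},\dots,e_{2M}$ for every $M$. The residual exceeds $\alpha/200$ infinitely often. ∎

We return to the split problem, whose solution set may now change at every step.

**Corollary 3.8.** *Let $\|A\|\le1$. Let $U_n$ on $H_1$ and $T_n$ on $H_2$ be nonexpansive and satisfy (1.3). Suppose that for each $n$ there is $y_n\in\operatorname{Fix}(U_n)$ with $Ay_n\in\operatorname{Fix}(T_n)$ and $\|y_n\|\le1$. Put*

$$\Phi_n=\tfrac12\big(U_n+I-A^*(I-T_n)A\big).$$

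*Let $\theta=\theta_p$ if both sequences have moving data, and $\theta=1/2$ in general. With two evaluations of $\Phi_n$ per time step, one can generate points such that*

$$\limsup_n\|x_n-\Phi_nx_n\|\le Ch^\theta, \tag{3.13}$$

$$\limsup_n\big(\|x_n-U_nx_n\|^2+\|Ax_n-T_nAx_n\|^2\big)\le Ch^\theta. \tag{3.14}$$

*Over these classes, in infinite-dimensional spaces, the order in (3.13) is optimal for deterministic tracking algorithms.*

*Proof.* By [2, Lemma 3.1], $I-A^*(I-T_n)A$ is nonexpansive. Thus $\{\Phi_n\}\in\mathcal G_p(h)$, and it has moving data if both given sequences do.

Put $\eta=h^\theta$. The fixed point of the contraction $(1-\eta)\Phi_n$ lies within distance $1$ of $y_n$. After rescaling by $2$, Theorem 3.6 or Lemma 2.3 supplies points with $\|x_n-(1-\eta)\Phi_nx_n\|\le C\eta$ for large $n$. Contractivity then bounds $\|x_n-y_n\|$ and $\|\Phi_nx_n\|$ by a constant, which gives (3.13). By (2.1),

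$$\|x_n-U_nx_n\|^2+\|Ax_n-T_nAx_n\|^2\le4\langle x_n-\Phi_nx_n,\,x_n-y_n\rangle,$$

which gives (3.14). For optimality, take $A=I$ and $U_n=T_n$. ∎

*Remark 3.9.* Let $B$ be maximal monotone and $T=(I+B)^{-1}$. Then $z_n=Tx_n$ satisfies $x_n-z_n\in Bz_n$, so

$$\operatorname{dist}(b_n,Bz_n)\le\|x_n-Tx_n-b_n\|.$$

The upper bounds of Theorems 3.5 and 3.6 therefore apply to inclusions $b_n\in Bz$ with solutions for which $z+b_n$ lies in the prescribed ball. This includes convex minimization with a moving linear term and a proximal oracle. Neither strong convexity nor differentiability is needed.

*Remark 3.10.* The improvement in Theorem 3.6 can be destroyed by an equivalent norm. Give $Z\oplus Y$ the norm $\|z\|+\|y\|$. In Step 5, take $\alpha=c\sqrt h$, $\delta=4\alpha/L$ and radius $\alpha$ for $G$. Then $\alpha G$ is $1$-Lipschitz, so (3.7) is nonexpansive in the new norm. A residual of at most $\alpha/200$ at time $iL$ forces $\|Gz-e_i\|\le1/200$, and Lemma 3.3 gives the same contradiction as before. Together with Lemma 2.3, this shows that the optimal order in that norm is $\sqrt h$ for every $p$, even with moving data.
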